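# On the least error of a data-based histogram with many occupied cells

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how accurate a histogram on the line can be when it has k occupied cells, chosen with full knowledge of the n observations. For $n^{1/2}(\log n)^3\le k\le n$ and any density, its $L_1$ error is, with high probability, at least a constant times $(k/n)(\log (en/k))^{-3/2}$. An example attains this order for the uniform density. In one dimension, therefore, the $o_p(n)$ condition of Chen and Rubin, applied to the occupied cells, is necessary for consistency. When k is also at most a small multiple of n, we find the order of the least $L_r$ discrepancy between cell frequencies and cell probabilities, uniformly in $1\le r\le\infty$. For each fixed $r>1$ the logarithm disappears.

AMS Subject classification: Primary 62G07; Secondary 60G50, 62G30.

Key Words: histogram, data-based partition, lower bound, random walk, local time

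---

This paper asks how many cells a data-based histogram on the line can have before the best possible placement of the cells can no longer make it accurate.

Let $X_1,X_2,\ldots$ be i.i.d. real observations with density f, and let π be a partition of the line into nondegenerate intervals, which may depend on $X_1,\ldots,X_n$. For a cell Δ, write λ(Δ) for its length, μ(Δ) for its probability, and N(Δ) for the number of these observations in it. The cell is *occupied* if N(Δ) > 0. The histogram is

$$f_n(x)=\frac{N(\Delta)}{n\lambda(\Delta)}\qquad (x\in\Delta),\tag{1}$$

with $f_n=0$ on unbounded cells. It is *consistent* if $E\int|f_n-f|\to0$.

Abou-Jaoude [1] characterized consistency for partitions that do not depend on the data. Chen and Rubin [6] gave sufficient conditions for data-based partitions. On the line they require that the cells shrink and that only $o_p(n)$ of them meet a suitable compact set. The second requirement is their condition (B). Chen and Zhao [7], Zhao, Krishnaiah and Chen [11], and Lugosi and Nobel [9] later obtained almost sure and more general versions.

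These sufficient conditions guard against an unfavorable choice of cells. To show that (B) is necessary, one must deal with the most favorable choice, and such a choice can remove much of the sampling error. For example, cutting only where the empirical and true distribution functions agree gives about $n^{1/2}$ occupied cells, each with exactly the right frequency.

To measure the sampling error, put

$$D_r(\pi)=\Big(\sum_{\Delta}\mu(\Delta)\Big|\frac{N(\Delta)}{n\mu(\Delta)}-1\Big|^r\Big)^{1/r},\qquad 1\le r\le\infty,\tag{2}$$

with a supremum when r = ∞. Cells of probability zero are omitted; almost surely all such intervals are empty. If f is uniform on (0,1], and 0 and 1 are cut points, then $D_r$ is the $L_r$ distance from $f_n$ to f. For any f, $nD_2^2$ is Pearson's statistic. Define

$$e_r(n,k)=\inf\{D_r(\pi):\ \pi\text{ has at least } k\text{ occupied cells}\},\tag{3}$$

$$\psi_r(x)=x\Big(1-\frac1r+\frac1{\log(e/x)}\Big)^{3/2}.\tag{4}$$

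**Theorem 1:**

There are positive absolute constants $c_0,c,C,n_0$ with the following property. For every density f on the line, every $1\le r\le\infty$, every $n\ge n_0$, and every integer k with $n^{1/2}(\log n)^3\le k\le c_0n$,

$$c\,\psi_r(k/n)\le e_r(n,k)\le C\,\psi_r(k/n)\tag{5}$$

with probability at least $1-n^{-3}$. For r = 1 this holds up to k = n.

Thus the least value of $D_1$ has order $(k/n)(\log(en/k))^{-3/2}$, while the least value of Pearson's statistic has order $k^2/n$. For comparison, the inequality of Chen, Davis and Rubin [5], which is Lemma 1 of [6], bounds the worst choice:

$$E\sup\{D_1(\pi):\ \pi\text{ has at most } k\text{ cells}\}\le C(k/n)^{1/2}.\tag{6}$$

The consequences for estimation are given in Corollaries 1–3. We make no claim about higher dimensions.

Our proof counts the visits of a random walk to a curve that is chosen after the walk has been seen. The closest published work we know is that of Angel, Balka and Peres [2]. By an argument based on total variation, they bound increasing subsequences of a centered walk of finite variance by $n^{1/2}\exp(O(\sqrt{\log n\log\log n}))$. For the simple walk they construct one of order $n^{1/2}\log n$. Bass and Burdzy [3] study the largest Brownian local time over a Hölder ball of curves, and show that it is infinite for exponents below 1/2. Our curves range instead over a ball defined by the $L_r$ norm of the derivative.

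Two ideas are borrowed. Lemma 1 is a discrete Tanaka formula for a level that moves as a function of the visits already made, as in the local time flow of Burdzy and Chen [4]. The use of orthogonality between scales in Lemma 4, and the accumulation of small gains in Lemma 5, follow the ideas behind the $(\log n)^{3/4}$ law of Leighton and Shor [8].

Here is an informal account of (4). A curve of total variation V that receives K visits can gain about $J^{3/4}(KV)^{1/2}$ more by adjustments on J scales. The gain stops being significant when K is about $J^{3/2}V$. For r = 1, about log(n/k) scales are available. For r > 1, the visits occupy so little time that the curve cannot spend much variation near them, and at most about r/(r−1) scales are useful.

The proof rests on five lemmas. Throughout, c and C are positive absolute constants that may change from line to line. Let S be the random walk from 0 whose steps are distributed as ξ = Poisson(1) − 1. We use the following standard facts (Spitzer [10], Sections 7, 28, 29 and 32). The walk is recurrent, and

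$$P(S_t=x)\le Ct^{-1/2},\qquad P(S_1\ne0,\ldots,S_t\ne0)\le Ct^{-1/2}.\tag{7}$$

Its potential kernel φ is a nonnegative Lipschitz function on the integers with

$$\varphi(0)=0,\qquad E\varphi(x+\xi)=\varphi(x)+1_{\{x=0\}},\qquad \varphi(x)/|x|\to1\ \text{ as }|x|\to\infty.\tag{8}$$

A *word* is a finite sequence y of integers, called its letters. Its length is |y|, and a *run* is a maximal string of equal letters. Its variation and truncated variation are

$$v(y)=\sum_{u\ge2}|y_u-y_{u-1}|,\qquad w_a(y)=\sum_{u\ge1}\min(a,|y_u-y_{u-1}|),$$

where $y_0=0$ and $0<a\le\infty$. Deleting letters increases neither quantity.

A word *occurs* in a time interval if it is a subsequence of the values of S there. The *search* for y waits for the next visit to $y_1$, then for the next strictly later visit to $y_2$, and so on. Thus y occurs in $(t,t']$ exactly when the search begun at t ends by t′. Searches begin at time 0 unless stated otherwise.

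In Lemmas 1 and 2, y and y′ are nonempty words, and $v\ge1$ is an upper bound for $v(y)$, $v(y')$ and $|y_1-y_1'|$. Put

$$A=\sum_{u\le\min(|y|,|y'|)}|y_u-y'_u|.$$

Start both searches together, from any position of the walk. A *step* of this race lasts until at least one search finds a letter. The race ends when at least one search is complete.

After i steps, let $U_i,U_i'$ be the numbers of letters found, let $x_i,x_i'$ be the next letters sought, and put $\gamma_i=|x_i-x_i'|\le3v$. Call step i+1 *ordinary* if $i\ge1$ and $(x_i,x_i')=(x_{i-1},x_{i-1}')$. All but at most 2v+1 steps are ordinary.

**Lemma 1:**

There is a martingale $M_i$, defined until the race ends, with $M_0=0$ and with the following properties. Here ⟨M⟩ is the sum of the conditional variances of its increments.

(a) The increments are at most Cv in absolute value, and $|M_i-(U_i'-U_i)|\le Cv$.

(b) If $L\ge1$ and $|U_l-U_l'|\le L$ for all $l<i$, then $\langle M\rangle_i\le C(A+Lv+v^2)$.

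(c) An ordinary step with $\gamma_i\ge C$ adds at least $\gamma_i$ to ⟨M⟩.

Proof:

Let $z_i$ be the position after i steps, and put $\Phi_i(z)=\varphi(z-x_i)-\varphi(z-x_i')$. This function is bounded by $C\gamma_i$. By (8) and optional stopping,

$$M_{i+1}-M_i=\Phi_i(z_{i+1})-\Phi_i(z_i)-1_{\{z_i=x_i\}}+1_{\{z_i=x_i'\}}$$

defines a martingale with increments bounded by Cv.

Put $d_i=|x_i-x_{i-1}|+|x_i'-x_{i-1}'|$. Then $\sum d_i\le2v$ and $|\Phi_i-\Phi_{i-1}|\le Cd_i$. Summation by parts shows that the Φ terms contribute at most Cv to $|M_i|$. Also $U_i=\sum_{l=1}^i1_{\{z_l=x_{l-1}\}}$ differs from $\sum_{l<i}1_{\{z_l=x_l\}}$ by at most v+2, and likewise for $U_i'$. This proves (a).

If $\gamma_i=0$, the increment vanishes. Otherwise $\Phi_i(z_{i+1})$ has two possible values, at distance $\varphi(\gamma_i)+\varphi(-\gamma_i)$ from each other. Its conditional variance is the product of the distances from its conditional mean to these values. At an ordinary step one distance is 1, so the variance is $\varphi(\gamma_i)+\varphi(-\gamma_i)-1$. This is at most $C\gamma_i$, and it gives (c).

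At any other step with $i\ge1$, the point $z_i$ is within $d_i$ of $x_i$ or $x_i'$, so the variance is at most $Cvd_i$. These steps and the first step together contribute at most $Cv^2$.

It remains to bound $\sum\gamma_i$. Consider the step at which $y_u$ is found. If $u\le|y'|$, then $\gamma_i$ is at most $|y_u-y_u'|$ plus the variation of y′ over the indices within L of u. At most L indices $u>|y'|$ arise. These steps therefore contribute at most A + CLv. The same holds for the steps at which letters of y′ are found, and (b) follows. q.e.d.

**Lemma 2:**

Suppose $|y'|\le|y|-L$, where $L\ge1$. For $0<\eta\le c$, the probability that the search for y′ ends later than that for y is at most

$$C\exp\Big(-\frac{\eta L}{2v}+\frac{C\eta^2A}{v^2}\Big).\tag{9}$$

Proof:

On this event $|U-U'|$ reaches L. When it first does, $|M|\ge L-Cv$ and $\langle M\rangle\le C(A+Lv+v^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

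$$\exp(tM_i-t^2\langle M\rangle_i)\ \text{ is a supermartingale for }|t|\le c/v.\tag{10}$$

Apply the maximal inequality with $t=\pm\eta/v$. q.e.d.

**Lemma 3:**

There are an absolute constant p > 0 and an integer Γ with the following property. Let s, w, ρ, ℓ be positive integers, with ℓ even, $b=\Gamma w^2$ and $\ell\ge\rho\ge2b$. Let y list the levels $s,2s,\ldots,\ell s$ in order, each ρs times. Let y′ list each level in the first half (ρ+w+b)s times, and each level in the second half (ρ+w−b)s times. Then, from any starting position, the search for y′ ends no later than that for y with probability at least p.

Proof:

Put $v=\ell s$, $\sigma^2=bv^2$ and $L=bv/8$. Then $|y|=\rho v$ and $|y'|=(\rho+w)v$. The indices at which the two words leave any given level differ by at most 2bv, so $A\le2\sigma^2$.

Stop the race when it ends or when $|U-U'|\ge L$, and let M be the stopped value of the martingale. The constants below do not depend on Γ, provided Γ is large.

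By Lemma 1, $\langle M\rangle\le C\sigma^2$. Hence (10), with $t=\pm c/\sigma$, gives $EM^4\le C\sigma^4$. By Chebyshev's inequality, $|U-U'|$ reaches L with probability at most C/b.

Suppose it does not. Then every letter $y_u$ with $\rho v/4\le u\le\rho v/2$ is found during the race. At the step where it is found, the other search is still in its first half of the levels, so

$$x_i-x_i'\ge\frac u\rho-\frac{u+L}{\rho+b}-s\ge\frac{bv}{16\rho}-s\ge\frac{bv}{32\rho}\ge\frac b{32}.$$

At least ρv/8 of these steps are ordinary, and Lemma 1(c) gives $\langle M\rangle\ge c\sigma^2$. Thus $EM^2\ge c\sigma^2$.

Since EM = 0, the second and fourth moment bounds give $EM^+\ge c\sigma$. By the Paley–Zygmund inequality, $P(M\ge c\sigma)\ge2p$ for some absolute p > 0. For large Γ, with probability at least p the race therefore reaches its end with

$$U'-U\ge c\sqrt\Gamma\,wv-Cv\ge wv=|y'|-|y|.$$

This forces $U'=|y'|$. q.e.d.

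The next lemma flattens a word across J scales, simultaneously for all choices of the word.

**Lemma 4:**

Let $q\ge2$, $m\ge1$, $s\ge1$ and $J\ge0$ be integers, and put $h=2^Js$. Outside an event of probability at most $e^{-m}$, the following holds.

Let y be any word whose letters are multiples of s, with $w_\infty(y)\le q^3mh$. Suppose y can be cut into at most m pieces, each of variation at most h and length at most $q^3h$. Then there is a word y\*, with at most m runs and with letters that are multiples of h, whose search ends no later than that for y, and

$$0\le|y|-|y^*|\le Cq^2mh\sqrt{J+1},\qquad w_a(y^*)\le w_a(y)+2mh\quad(0<a\le\infty).\tag{11}$$

Proof:

Put T = J+3. If $q^2<T$, the empty word will do, so assume $q^2\ge T$.

(i) *Polygons.* A polygon of scale s is a sequence of integer pairs $(a_i,b_i)$ with $0\le a_i\le q$ and $|b_i|\le q$. We draw it from the origin, giving the ith side width $a_iq^2s$ and rise $b_is/q$. The uth letter of its word is the integer part of its height above $u-\frac12$.

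For $0\le j\le T$, put $s_j=2^js$. A *configuration* of stage j consists of m polygons of scale $s_j$, each with $2^{T-j}$ sides, and m offsets $o_l\in h\mathbb Z$. We require $\sum|o_l-o_{l-1}|\le(q^3+1)mh$, where $o_0=0$. Its word is obtained by adding $o_l$ to the letters of the lth polygon and concatenating. It has $m_j=m2^{T-j}$ sides in all. There are at most $q^{Cm}$ configurations of stage T.

Given y, let $o_l$ be the first letter of its lth piece, rounded down to a multiple of h. Missing pieces are taken to be empty and repeat the preceding offset. Within each piece, shorten every run to a multiple of $q^2s$. This loses at most $2q^2mh$ letters in all.

Now trace each piece by horizontal and vertical sides of scale s, starting and ending at level $o_l$. At most $4\cdot2^J$ vertical sides and $2\cdot2^J+1$ horizontal sides are needed. After padding with zero sides, we have a configuration $Q_0$ of stage 0 whose word is a subsequence of y.

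(ii) *Passing to the next stage.* Fix a configuration Q of stage j < T. If a polygon has partial sums $(A_i,B_i)$, its *coarsening* is the polygon of scale $s_{j+1}$ with partial sums $(\lfloor A_{2i}/2\rfloor,\lfloor B_{2i}/2\rfloor)$.

Divide the coarse sides of each polygon into groups of q consecutive sides, the last group possibly smaller. There are at most $m_j/q+m$ groups. To *shorten* a group by d is to reduce its integers $a_i$ by a total of d, working backward from its last side.

A group G corresponds to a subword of the word of Q, of length $K_G$, say. This subword takes up a certain time interval in the search for the word of Q. Let $d_G$ be the least d for which the word of the coarsened group, shortened by d and with its offset added, occurs in that interval. Such a d exists because the empty word occurs.

Coarsening all polygons and shortening each G by $d_G$ produces a configuration $Q^+$ of stage j+1. The search for its word ends no later than that for the word of Q. Put

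$$d(Q)=\sum_Gd_G,\qquad r_G=\sum_{i\in G}\big(|a_{2i-1}-a_{2i}|+|b_{2i-1}-b_{2i}|\big).$$

We apply Lemma 2 to the subword and its coarsening shortened by $d\ge1$, when the latter is nonempty. We may take $v=6qs_j$ and $L=dq^2s_j$.

To bound A, translate both paths horizontally to start at abscissa 0, and insert a midpoint in each coarse side. Use $q^2s_j$ and $s_j/q$ as the horizontal and vertical units. The displacements between corresponding vertices then sum to at most $C(q+r_G+qd)$.

All sides have width at most $q^3s_j$ and rise at most $s_j$ in absolute value. Change the ordinates first and then the abscissas. Each unit of displacement accounts for area at most $q^2s_j^2$. On each interval (u−1,u) both paths are linear, so the area between them is at least their distance at the midpoint. Allowing for integer parts, we obtain

$$A\le K_G+Cq^2s_j^2(q+r_G+qd).$$

Take η in (9) to be a sufficiently small constant. Conditionally on the walk before the interval of G,

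$$P(d_G>d)\le C\exp\{-cqd+C(q+r_G+K_G/(qs_j)^2)\}\qquad(d\ge1).$$

Sum this tail bound, and apply the strong Markov property to the groups in turn. Since $\sum K_G\le q^3s_jm_j$,

$$Ee^{cq\,d(Q)}\le\exp\Big\{C\Big(m_j+qm+q2^{-j}m_j+\sum_Gr_G\Big)\Big\}.\tag{12}$$

(iii) *A bound for all configurations.* If Q and Q′ have stages j and j+1 and the same offsets, put

$$e(Q,Q')=\sum_i\big(|a_i-a'_{\lceil i/2\rceil}|+|b_i-b'_{\lceil i/2\rceil}|\big),$$

where the sum runs over all $m_j$ sides. For fixed Q′ we have $\sum_Qe^{-e(Q,Q')}\le e^{2m_j}$.

Set $\kappa=Cm\log q$ at stage T. At the earlier stages define

$$\kappa(Q)=\min_{Q'}\{e(Q,Q')+2m_j+\kappa(Q')\}.$$

By induction, $\sum_Qe^{-\kappa(Q)}\le1$ at each stage. Also $\kappa(Q)\ge2m_j+\sum_Gr_G$ for j < T. By (12) and Markov's inequality,

$$q\,d(Q)\le C\big(\kappa(Q)+qm+q2^{-j}m_j\big)\tag{13}$$

fails with probability at most $e^{-\kappa(Q)-m_j}$. Hence (13) holds for all j < T and all Q, outside an event of probability at most $\sum_{j<T}e^{-m_j}\le e^{-m}$. We exclude that event.

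(iv) *Adding the losses.* Put $Q_{j+1}=Q_j^+$. Let $\alpha_j$ and $\beta_j$ be the functions on [0,1) that take the values $a_i/q$ and $b_i/q$ of $Q_j$ on $m_j$ successive equal intervals. Let $\Pi_j$ denote averaging over these intervals. On the intervals of stage j+1, let $\delta_j$ equal 1/q times the amount removed from the corresponding side by shortening. Thus $\int\delta_j=2d(Q_j)/(qm_j)$.

Define unrounded versions by

$$\tilde\alpha_0=\alpha_0,\qquad\tilde\alpha_{j+1}=\Pi_{j+1}\tilde\alpha_j-\delta_j,\qquad\tilde\beta_j=\Pi_j\beta_0.$$

Within each polygon, the partial sums of the values of $q\alpha_j$ are the integer parts of those of $q\tilde\alpha_j$. This follows by induction from $\lfloor\lfloor x\rfloor/2\rfloor=\lfloor x/2\rfloor$, and the same is true for β. Therefore $|\alpha_j-\tilde\alpha_j|$ and $|\beta_j-\tilde\beta_j|$ are at most 1/q. In particular $|\tilde\alpha_j|\le2$ and $\sum_j\int\delta_j\le2$.

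By orthogonality,

$$\|\tilde\alpha_j-\Pi_{j+1}\tilde\alpha_j\|_2^2\le\|\tilde\alpha_j\|_2^2-\|\tilde\alpha_{j+1}\|_2^2+4\int\delta_j.$$

These terms sum to at most 9, and the corresponding terms for $\tilde\beta$ sum to at most 1. The Cauchy–Schwarz inequality gives

$$\sum_{j<T}\frac{e(Q_j,Q_{j+1})}{qm_j}=\sum_{j<T}\big(\|\alpha_j-\alpha_{j+1}\|_1+\|\beta_j-\beta_{j+1}\|_1\big)\le4\sqrt T+2+\frac{4T}q\le C\sqrt T.$$

Because $m_j$ halves at each stage, it follows that

$$\sum_{j<T}\kappa(Q_j)/m_j\le C(q\sqrt T+T+\log q)\le Cq\sqrt T.$$

Now (13) yields $\sum_j\int\delta_j\le C\sqrt T/q$.

Let y\* be the word of $Q_T$. The word of $Q_j$ has length $8q^3mh\int\alpha_j$, which never increases with j. This gives the first part of (11). Each polygon has total rise zero, so the lth piece of y\* is constant at level $o_l$. If it is nonempty, that level is within h of the first letter of the lth piece of y. This gives the second part. q.e.d.

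**Lemma 5:**

There is an even integer R with the following property. Let $s,J\ge1$ be integers, and put $\ell=R^{2J}$. With probability at least 3/4, some nondecreasing word with letter set $\{s,2s,\ldots,\ell s\}$ and length at least $cJ^{3/2}\ell s$ occurs by time $C(\ell s)^2$.

Proof:

Fix a small constant a > 0. For an integer $\rho\ge a^{-3}$, put

$$w=\lfloor a\rho^{1/3}\rfloor,\qquad b=\Gamma w^2,\qquad\rho_\pm=\rho+w\pm b.$$

We have $b^2\le\Gamma^2a^3w\rho$. If a is small enough, then $b\le\rho/4$, and Taylor's formula gives

$$\tfrac12(\rho_+^{-1}+\rho_-^{-1})\le\rho^{-1},\qquad\tfrac12(\rho_+^{2/3}+\rho_-^{2/3})\ge\rho^{2/3}+a/4.\tag{14}$$

Put $\rho_0=\lceil2a^{-3}\rceil$. Begin with the word that lists each of the ℓ levels $\rho_0s$ times. Inserting the intermediate integers gives a word of length at most Cℓs with increments 0 or 1.

Each waiting time in the search for this longer word has tail at most $Ct^{-1/2}$. For an increment 0 this is (7). For an increment 1 it follows from (7), because the walk steps down by 1 with positive probability. Truncating the waiting times at t and using Markov's inequality, we see that the search lasts longer than t with probability at most $C\ell s/\sqrt t$. So the initial word occurs by time $C(\ell s)^2$ with probability at least 7/8.

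We now lengthen the word without delaying the end of its search. At stage j the levels form $R^j$ equal consecutive blocks. Each block carries an integer ρ, and each of its levels is listed ρs times. Call a block *active* if $\rho\ge a^{-3}$.

Run the search for the current word. For each active block, consider the alternative that uses $\rho_+$ on its first half and $\rho_-$ on its second half. Adopt the alternative if it occurs in the time interval used by that block. Then divide every block into R equal blocks.

By (14), the average of 1/ρ over the blocks is always at most $1/\rho_0$. Hence at least half the blocks are active, whichever alternatives have been adopted. If $R\ge\rho_0$ and j < J, then $\rho\le2^j\rho_0\le R^{2J-j}$, so Lemma 3 applies to every active block.

For a fixed word of stage j, the strong Markov property and the binomial tail bound show that fewer than $pR^j/4$ alternatives are adopted with probability at most $\exp(-pR^j/16)$. There are at most $2^{R^j/(R-1)}$ possible words at that stage. For R large, the resulting union bound, summed over $j\ge1$, is at most 1/8.

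Outside this event, the average of $\rho^{2/3}$ increases by at least ap/16 at each stage $1\le j<J$. At stage J it is at least cJ, and so the average of ρ is at least $cJ^{3/2}$. q.e.d.

**Proof of Theorem 1:**

Let F be the distribution function of f. The points $nF(X_i)$ are distributed as a unit Poisson process on (0,n], conditioned to have n points. Let Z(t) be the number of Poisson points in (0,t], minus t. Its values at the integers form the walk S. We estimate exceptional probabilities for the unconditioned process; conditioning on $S_n=0$ multiplies them by at most $C\sqrt n$.

Merging cells does not increase $D_r$. An arbitrarily small shift moves a cut off an observation. It is therefore enough to consider cuts $0=t_0<\cdots<t_k=n$ for which every cell $(t_{i-1},t_i]$ is occupied. If g interpolates Z linearly at these cuts, then $D_r$ is the norm of g′ in $L_r(dt/n)$. Put θ = 1−1/r.

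In (I)–(IV), H is a power of 2 with $4\le H^2\le n$, and

$$V=n/H,\qquad\nu=n/H^2,\qquad\Lambda=\min(1/\theta,\log_2H)\ge1.$$

We show that, outside an event of probability at most $Ce^{-\nu}$, every such partition with $D_r\le1/H$ has

$$k\le C\Lambda^{3/2}V.\tag{15}$$

For such a partition, Hölder's inequality gives

$$\int_U|g'|\le V(\lambda(U)/n)^\theta\qquad\text{for measurable }U\subset[0,n].\tag{16}$$

Part (V) constructs the example.

**(I)**

We first extract a word from the partition. The increment of g exceeds 1/4 in absolute value on at most 4V cells. Each other cell, being occupied, has length at least 3/4. There are at least $\lfloor k/3\rfloor-4V$ disjoint triples of consecutive cells of the latter kind.

If such a triple covers (t,t′], then

$$S_{\lfloor t\rfloor+1}\ge g(t)-1,\qquad S_{\lfloor t'\rfloor}\le g(t)+7/4.$$

Since S falls by at most 1 in a step, it lies between these two bounds at some integer time in (t,t′]. At that time $|S-g|\le3$.

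Let G(t) be the last integer value taken by g up to time t. Then $|G-g|<1$, and on any interval the variation of G is at most that of g plus 1. At the times just found, S − G takes at most seven values. Keep the times with the most frequent value. The values of S at those times form a word y that occurs by time n, with

$$|y|\ge(\lfloor k/3\rfloor-4V)/7,\qquad w_\infty(y)\le CV.\tag{17}$$

**(II)**

We next show that, outside an event of probability at most $Ce^{-\nu}$, every word obtained in this way satisfies

$$w_h(y)\le C_1V(h/H)^{\theta/16}\qquad(h=1,2,4,\ldots,H).\tag{18}$$

Fix h, and put $b=hH$ and $d=\lfloor(H/h)^{1/4}\rfloor$. Divide time into blocks of length b, and into stretches of d blocks. Note that $db\le n$.

Call two blocks *close* if a value of S in one is within $7\sqrt b$ of a value in the other. For blocks $l\ge2$ apart, the increment over the intervening blocks is independent of the increments inside the two blocks. The range of a block has mean at most $C\sqrt b$. By (7), the two blocks are therefore close with probability at most $Cl^{-1/2}$.

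Let W be the largest number of pairwise close blocks in a stretch. Counting pairs gives $EW^2\le Cd^{3/2}$, so $E(W/d)\le Cd^{-1/4}$. The variables W/d for the $\lceil n/(db)\rceil$ stretches are independent and lie in [0,1]. By Hoeffding's inequality, their average is at most $(C+1)d^{-1/4}$, except with probability at most

$$\exp\{-2\nu(H/h)^{5/8}\}.$$

These probabilities sum over h to at most $Ce^{-\nu}$.

The variation of g exceeds $\sqrt b$ on at most $V/\sqrt b$ stretches. They contain at most $(n/b)(h/H)^{1/4}$ blocks. In any other stretch, the blocks that supply letters of y are pairwise close. Hence at most $C\eta n/b$ blocks supply letters, where $\eta=(h/H)^{1/16}$.

Each of these blocks contributes to $w_h(y)$ at most its variation of g, plus h+1. By (16),

$$w_h(y)\le V(C\eta)^\theta+C\eta V,$$

which proves (18). We enlarge $C_1$ so that also $w_\infty(y)\le C_1V$.

**(III)**

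Put $J=\lceil48\Lambda\rceil$ and $q=\lceil C_3\sqrt J\rceil$, where the large constant $C_3$ will be chosen last. Suppose $|y|\ge\lfloor q^3V\rfloor$, and delete letters until equality holds. Define

$$H_i=\max(1,2^{-iJ}H),\qquad V_i=8^{-i}V,\qquad q_i=2^iq.$$

Let I be the first index with $H_I=1$. For i < I we have $V_i/H_i\ge2^i\nu$ and

$$w_{H_i}(y)\le C_1V_i.$$

Indeed, if $\Lambda=\log_2H$ then I = 1; otherwise $J\theta/16\ge3$, and (18) applies.

Put $C_2=3(C_1+2)$ and $n_i=\lceil C_2V_i/H_i\rceil$. We apply Lemma 4 successively for $i=I-1,\ldots,0$, with

$$(q,m,s,h)=(q_i,n_i,H_{i+1},H_i).$$

To check its hypotheses, let $\tilde y$ be the word reached just before step i. By (11),

$$w_{H_i}(\tilde y)\le C_1V_i+2\sum_{i<l<I}n_lH_l\le(C_1+4C_2/7)V_i.$$

Greedy cutting divides $\tilde y$ into at most $1+w_{H_i}(\tilde y)/H_i$ pieces of variation at most $H_i$. Since $|\tilde y|\le q_i^3V_i$, at most $V_i/H_i$ further cuts make all lengths at most $q_i^3H_i$. The number of pieces is then at most $n_i$. Finally, all the words produced satisfy

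$$w_\infty\le(C_1+5C_2)V\le q_i^3n_iH_i.$$

The exceptional events have total probability at most $\sum e^{-n_i}\le Ce^{-\nu}$. The number of letters lost is at most

$$C\sqrt J\sum_iq_i^2V_i\le Cq^2V\sqrt J\le q^3V/4,$$

if $C_3$ is large. We obtain a word y\* of length at least $q^3V/2$ that occurs by time n. It has at most $2C_2\nu$ runs, its letters are multiples of H, and $w_\infty(y^*)\le C\nu H$, with C independent of $C_3$.

**(IV)**

Such a word is unlikely to occur. By (7), the expected number of returns to a level in $H^2$ steps is at most CH. Thus there is an integer $L_0$ such that the search for a batch of $L_0H$ equal letters lasts longer than $H^2$ with probability at least 1/2, from any position.

Let $B_0\ge4$ be a constant. If $C_3$ is large enough, y\* has a subsequence made of $\lceil B_0\nu\rceil$ batches. The increments between their levels, divided by H, are integers whose absolute values sum to at most Cν. There are at most $\exp(C\nu\log B_0)$ such sequences.

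For one of them to occur by time $n=\nu H^2$, fewer than ν of its batches can take longer than $H^2$. This has probability at most $\exp(-B_0\nu/8)$. Choose $B_0$ so that the union bound is at most $e^{-\nu}$, and then choose $C_3$. Outside the exceptional events we conclude that $|y|<q^3V$. With (17), this proves (15).

Now write $\psi=\psi_r(k/n)$. Take H to be the power of 2 in $[B/\psi,2B/\psi)$, where B is a large constant. Then

$$\Lambda\le\frac{C\log B}{\theta+1/\log(en/k)}.$$

The right side of (15) is therefore at most $Ck(\log B)^{3/2}/B$, which is less than k for large B. Hence $e_r(n,k)\ge\psi/(2B)$.

In the stated range of k we have $\nu\ge c(\log n)^3$. So $H^2\le n$ for large n, and the exceptional probability is $o(n^{-3})$ even after conditioning. This proves the lower bound in (5).

**(V)**

Put ε = Bψ, with a new large constant B. Choose $c_0$, after B, so small that $\varepsilon\le\min(R^{-2},(k/n)^{1/2})$. Define

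$$J=\Big\lfloor\min\Big(\frac1\theta,\frac{\log(1/\varepsilon)}{2\log R}\Big)\Big\rfloor,\qquad\ell=R^{2J},\qquad s=\Big\lfloor\frac1{\varepsilon\ell}\Big\rfloor.$$

Then $J,s\ge1$ and $1/(2\varepsilon)\le\ell s\le1/\varepsilon$. Also $\psi J^{3/2}\ge ck/n$, with c independent of B. Let $T=\lceil C\varepsilon^{-2}\rceil$, with $C\ge1$ large enough that T is at least the time allowed in Lemma 5.

We cut in rounds, measuring time and position from the start of the current round. A round *succeeds* if

- a word as in Lemma 5 occurs by time T, and
- S never changes by s or more over an interval in [0,T] of length at most $t_*=c_1s^2/\ell^2$.

The second requirement is vacuous if $t_*<1$. Otherwise, cover [0,T] by $O(T/t_*)$ overlapping intervals of length $2\lceil t_*\rceil$. The fourth moment maximal inequality shows that the requirement fails with probability at most $CTt_*/s^4\le Cc_1$. For a small constant $c_1$, a round therefore succeeds with probability at least 1/2.

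The round ends at the first integer $\tau\ge2T$ with $|S_\tau|\le\varepsilon\tau$. We cut at τ. If the round succeeds, we also cut at the time of each letter of the word.

Each cell ending at a letter has S-increment 0 or s, and so is occupied. The variation of g in the round is at most $2\ell s+\varepsilon\tau\le2\varepsilon\tau$. On the last cell of the round, $|g'|\le4\varepsilon$. On its other cells, $|g'|\le s/t_*\le C\ell^3\varepsilon$.

The rounds are i.i.d., and $P(\tau>t)\le2\exp(-c\varepsilon^2t)$ for $t\ge2T$. Hence, except with probability $C\exp(-cn\varepsilon^2)$, the first $\lfloor cn\varepsilon^2\rfloor$ rounds end by time n/2 and at least a quarter of them succeed.

Let t be the time at which these rounds end, and take (t,n] as the final cell. Since $|S_t|\le\varepsilon t$ and, under the conditioning, $S_n=0$, we have $|g'|\le\varepsilon$ there.

The number of occupied cells is at least $cn\varepsilon J^{3/2}\ge cBk$, which is at least k when B is large. Moreover $D_1\le2\varepsilon$ and $D_\infty\le C\ell^3\varepsilon$. Since $J\theta\le1$,

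$$D_r\le D_1^{1-\theta}D_\infty^\theta\le CR^{6J\theta}\varepsilon\le C\varepsilon.$$

The exceptional probability after conditioning is again $o(n^{-3})$. This proves the upper bound in (5).

Finally, $e_1(n,k)$ is nondecreasing in k and at most 2. This extends the case r = 1 to $c_0n<k\le n$. q.e.d.

We return to the estimator (1).

**Corollary 1:** For every density f on the line and $n\ge n_0$, the following holds with probability at least $1-n^{-2}$. Every partition with $k\ge n^{1/2}(\log n)^3$ occupied cells gives

$$\int|f_n-f|\ge c\,\frac kn\Big(\log\frac{en}k\Big)^{-3/2}.\tag{19}$$

On the same event, if f is uniform on (0,1], this order is attained for every such $k\le n$.

Proof:

On a bounded cell, $\int_\Delta|f_n-f|\ge|N(\Delta)/n-\mu(\Delta)|$. On an unbounded cell the integral equals μ(Δ). The differences $N(\Delta)/n-\mu(\Delta)$ sum to zero, so

$$D_1=2\sum_\Delta(\mu(\Delta)-N(\Delta)/n)^+\le2\int|f_n-f|.$$

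Apply Theorem 1 to every k. In the uniform case, cut at 0 and 1, and merge cells within (0,1] until exactly k are occupied. The $L_1$ error then equals $D_1$. q.e.d.

Let $\bar f_n$ equal μ(Δ)/λ(Δ) on each bounded cell Δ, and 0 on unbounded cells.

**Corollary 2:** A data-based histogram on the line is consistent for f if and only if it has $o_p(n)$ occupied cells and $\int|\bar f_n-f|\to0$ in probability.

Proof:

The first condition is necessary by (19). The second is necessary because $\int|f_n-\bar f_n|\le\int|f_n-f|$.

Conversely, merging adjacent empty cells leaves $D_1$ unchanged. If k cells are occupied, at most 2k+1 cells remain. By (6), $\int|f_n-\bar f_n|\le D_1\to0$ in probability. The $L_1$ error is bounded by 2, so it tends to zero in mean. q.e.d.

Merging empty cells does not change $f_n$ either. Thus every consistent histogram on the line satisfies condition (B) of [6] once its adjacent empty cells have been merged.

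The partition in part (V) uses the true distribution. The last corollary shows that its accuracy can be reached without knowing f, up to the usual histogram rate $n^{-1/3}$.

**Corollary 3:** Let $n\ge n_0$ and $n^{1/2}(\log n)^3\le k\le n$. There is a histogram with at least k occupied cells, computed from the data alone, such that

$$E\int|f_n-f|\le C\psi_1(k/n)+C(1+B)n^{-1/3}$$

for every density f on [0,1] of total variation at most B. Consequently, for each such density, the largest number of occupied cells that a histogram can be required to have while keeping risk $O(n^{-1/3})$ is of exact order $n^{2/3}(\log n)^{3/2}$.

Proof:

Put $m=\lceil n^{1/3}\rceil$. Let $\hat f$ be the histogram on m equal cells of [0,1]. By (6), its risk is at most $C(1+B)n^{-1/3}$.

Take a partition with at least k occupied cells and $D_1\le e_1(n,k)+1/n$, and add the m+1 grid points as cuts. This creates at most 2m+2 new cells. By (6), their contribution to $D_1$ has mean at most $Cn^{-1/3}$. For the refined partition, $\int|\bar f_n-f|\le B/m$. By Theorem 1, the least $L_1$ error among histograms with at least k occupied cells therefore has mean at most $C\psi_1(k/n)+C(1+B)n^{-1/3}$.

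Among these histograms, choose one whose $L_1$ distance from $\hat f$ is within 1/n of the infimum. Finite partitions with rational cuts suffice, so the choice can be made measurably. Its error is at most the least error plus $2\int|\hat f-f|+1/n$. This proves the bound. The last assertion follows from this bound and (19). q.e.d.
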